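# One Mask per Sample Suffices: The Minimax Sample Complexity of Hypergraph Recovery by Masked Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

A model pre-trained by Masked Modeling (MM) stores only conditional probabilities. *How much data does it need before the relations of the world can be read back from them?* Chen, Fang, Lin and Liu (2024) formalized this question as the recovery of a weighted hypergraph with $m$ hyperedges from $N$ samples, each masked $K$ times. Their guarantee needs $K=\tilde\Omega(m^2\kappa^2L^2/(c_\pi^2\epsilon^2))$, where $\kappa$ is the range ratio of the weights, $c_\pi$ is the smallest masking probability and $L$ is the MM path length. We determine the minimax sample complexity for every $K\ge1$. If no mask has probability close to one and $m$ is large, it is

$$\Theta\left(\frac{m}{\epsilon^2}+m\kappa\log\frac1\epsilon+\frac{1}{c_\pi K}\Big(\frac m{\epsilon^2}+\frac{m\kappa}{\epsilon}\Big)\right).$$

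The path length plays no role, and for fixed $\kappa$ and $c_\pi$ one mask per sample attains the optimal order $m/\epsilon^2$. The recovery algorithm uses the fact that the learned probabilities are ratios of random integers. For arbitrary masking strategies and inexact models, we also improve the earlier guarantee by polynomial factors.

## 1 Introduction

Pre-Trained Models (PTMs) acquire knowledge of how entities are related by filling in hidden parts of their data. Each prediction is local: it compares only the relations that fit one visible context. Two relations with nothing in common can be compared only through a chain of intermediate ones, and errors accumulate along the chain. This suggests a basic question: *must a PTM pay for long chains with more data?*

Chen et al. (2024) gave a framework in which the question is precise. The world is a weighted hypergraph, the data are $N$ random hyperedges, and each is masked $K$ times. Their main theorem (Theorem 5.6 there) recovers the hypergraph from the MM model within error $\epsilon$, with probability $1-\delta$, if

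$$K\ge\frac{2^{14}m^2\kappa^2L^2}{c_\pi^2\epsilon^2}\log\frac{6mC_\pi}{\delta},\qquad N\ge\max\Big\{\frac{2m\kappa}{c_\pi}\log\frac{3mC_\pi}\delta,\ \frac{8m}{\epsilon^2}\log\frac{6m}\delta\Big\}.\tag{1}$$

Here $C_\pi$ bounds the number of masks of a hyperedge. They also proved the lower bound $N=\Omega(m/\epsilon^2)$. The number $NK$ of training pairs in (1) is at least of order $m^3L^2/\epsilon^4$, far above that bound.

In this work we close the gap. For fixed $\kappa$, $c_\pi$ and confidence, the sufficient orders compare as follows.

| Result | Masking strategy | Samples $N$ | Masks $K$ |
|---|---|---|---|
| Chen et al. (2024) | general | $m\log m/\epsilon^2$ | $m^2L^2\log m/\epsilon^2$ |
| Theorem 6.1 | general | $m/\epsilon^2+m\log m$ | $L$ |
| Theorem 5.4 | at least two masks per hyperedge | $m/\epsilon^2$ | $1$ |

Our contributions are the following.

- We prove upper and lower bounds for MM that match up to constants, jointly in $m,\kappa,c_\pi,K$ and $\epsilon$. Neither depends on $L$.
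- We give a high-probability version of the upper bound, also free of $L$.
- Under the original assumptions alone, we weaken (1) by polynomial factors and allow errors in the model. We show that the factor $L$ in this result is necessary for a natural class of recovery algorithms, which includes that of Chen et al.

## 2 Related Work

**Theories of Masked Modeling.** The closest work is Chen et al. (2024), from which we take the framework and the propagation of weight ratios along paths. Li et al. (2024) bound the error of the joint distribution through Poincaré and approximate tensorization constants. Cai and Shi (2026) show that a small masked loss can hide large errors in the weights of separated modes. Medina Moreira et al. (2026) use the replica method to predict a $1/K$ correction to the recovery threshold in a spiked model. We study the exact empirical minimizer, and our sharp bounds involve no measure of mixing.

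**Learning from Comparisons.** Estimating weights from noisy ratios is also the task of Bradley–Terry–Luce ranking. There the error is governed by the resistance of the comparison graph (Hendrickx et al., 2019), which on a tree is the path length. Section 6 gives the counterpart of this behavior for MM. Section 5 escapes it because, in MM, the number of comparisons made in a context itself carries information about the weights.

**Disclosure from Conditional Frequencies.** Unrounded conditional frequencies determine the underlying counts up to integer multipliers. This observation comes from statistical disclosure limitation, where it is used to bound the cells of a contingency table (Wright and Smucker, 2013; Slavković et al., 2014). That two random integers are coprime with constant probability goes back to Dirichlet; see Weber (2023) for binomial variables. Our contribution is to turn these facts into an estimator with minimax optimal risk.

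## 3 Preliminary

**Hypergraph.** A weighted hypergraph $\mathcal H=(\mathcal V,\mathcal E,w)$ has a finite node set $\mathcal V$, a family $\mathcal E$ of subsets of $\mathcal V$, and positive weights $w(e)$, extended by zero outside $\mathcal E$. The dissimilarity of two hypergraphs on $\mathcal V$ is $d(\mathcal H_1,\mathcal H_2)=\sum_e|w_1(e)-w_2(e)|$.

**Notation.** The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $\gamma$ where Assumption 5.2 is in force, and are absolute otherwise. We take $0<\epsilon\le1/2$ and $0<\delta<1$, and write $\ell=\log(2m/\delta)$.

## 4 Hypergraph Recovery Framework

We recall the model of Chen et al. (2024), identifying the world with its image under their perception bijection. A masked hyperedge is called a *context* and is denoted by $y$.

**Abstraction 4.1 (Data Generation).** The world is a hypergraph $\mathcal H_0=(\mathcal V,\mathcal E,w)$ with $m\ge2$ hyperedges and total weight one. We draw $N$ hyperedges independently from $w$. For each drawn $e$, we draw $K$ contexts independently from a masking strategy $\pi(\cdot\mid e)$. Let $N_e$ count the draws of $e$, and let $X_{ey}$ count the training pairs $(e,y)$.

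**Abstraction 4.2 (Masked Modeling).** The model is expressive enough to minimize the empirical cross-entropy, so that

$$\mathcal M(e\mid y)=\frac{X_{ey}}{\sum_fX_{fy}}.$$

We read $0/0$ as $0$, so the model reveals the observed set $\hat{\mathcal E}=\{e:N_e>0\}$.

**Definition 4.3 (Tester).** A tester maps $\mathcal M$ to a hypergraph $\hat{\mathcal H}$. It knows $\mathcal V$, $N$, $K$, the target accuracy and confidence, and the rule $\pi$ on all candidate hyperedges. It does not see $\mathcal E$ or the data. Its *risk* is $\mathbb E\,d(\hat{\mathcal H},\mathcal H_0)$.

This is the loss in the minimax problem (5) and in Theorem 5.2 of Chen et al. The event $d(\hat{\mathcal H},\mathcal H_0)\le\epsilon$ implies $\epsilon$-approximate relational learning in their sense.

## 5 Main Results for Entity Relational Learning

Two hyperedges *share* a context if both give it positive probability. The first assumption collects the conditions of Chen et al.

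**Assumption 5.1 (Range ratio, masking probability and path length).** We have $w_{\max}/w_{\min}\le\kappa$. Every positive $\pi(y\mid e)$ is at least $c_\pi$. Any two hyperedges are joined by a sequence of at most $L$ hyperedges in which consecutive ones share a context.

**Assumption 5.2 (No dominant mask).** For some $\gamma>0$, we have $\pi(y\mid e)\le1-\gamma$ for all $e\in\mathcal E$ and all $y$.

The second assumption is ours. It holds with $\gamma=1/2$ when the mask is uniform over two or more possibilities, and with $\gamma=c_\pi$ whenever every hyperedge has at least two masks. Define

$$N^*=\frac{m}{\epsilon^2}+m\kappa\log\frac1\epsilon+\frac{1}{c_\pi K}\Big(\frac m{\epsilon^2}+\frac{m\kappa}{\epsilon}\Big).$$

### 5.1 Lower Bound

We begin with the limits of what any tester can extract from the model.

**Theorem 5.3 (Lower Bound for MM).** *There are absolute constants $c,C$ with the following property. Let $\epsilon\le c$, $\kappa\ge4$, $c_\pi\le1/4$ and $m\ge C\epsilon^{-1/2}\log(\kappa/(c_\pi\epsilon))$. If $K\ge1$ and $N\le cN^*$, then every tester has*

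$$P\big(d(\hat{\mathcal H},\mathcal H_0)>\epsilon\big)\ge1/2$$

*on some instance satisfying Assumptions 5.1 and 5.2 with $L=4$ and $\gamma=1/2$.*

The lower bound of Chen et al. is the first term of $N^*$, and that term is all a tester with access to the data would need. The other three terms are the cost of seeing only conditional probabilities.

### 5.2 Data Efficiency

**Theorem 5.4 (Upper Bound by MM).** *Under Assumptions 5.1 and 5.2, there is a tester whose risk is at most $\epsilon$ whenever $K\ge1$ and $N\ge CN^*$.*

Thus the minimax sample complexity is $\Theta(N^*)$ throughout the range of Theorem 5.3, for every $L\ge4$ and fixed $\gamma\le1/2$. For example, if $\kappa\le1/\epsilon$, then $K=\lceil1/c_\pi\rceil$ masks and $O(m/\epsilon^2)$ samples suffice.

To prove Theorem 5.4, we write ratios $\mathcal M(e\mid y)/\mathcal M(f\mid y)$ in lowest terms. With constant probability the two counts are coprime, and then the numerator is the true count. Each hyperedge therefore finds an absolute scale within a few steps, and errors do not accumulate.

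If the smallest counts have size $\lambda$, this scale has relative error about $\lambda^{-1/2}$. Rounding then recovers a count of the hyperedge exactly, unless its common divisor with a neighboring count exceeds about $\sqrt\lambda$. That event is rare enough to reduce the average error to order $1/\lambda$, beyond the sampling noise of the count itself. This is why $\kappa$ multiplies $1/\epsilon$ in $N^*$ and not $1/\epsilon^2$.

A variant of the tester gives high confidence.

**Theorem 5.5 (High-Probability Upper Bound).** *Under Assumptions 5.1 and 5.2, there is a tester with $d(\hat{\mathcal H},\mathcal H_0)\le\epsilon$ with probability at least $1-\delta$ if*

$$N\ge C\Big(\frac{m+\ell}{\epsilon^2}+m\kappa\ell\Big),\qquad c_\pi NK\ge C\Big(\frac{m+\kappa\ell^3}{\epsilon^2}+\frac{m\kappa\ell^2}{\epsilon}\Big).$$

Both testers need the exact fractions. Distinct fractions with denominators at most $NK$ differ by at least $(NK)^{-2}$, so $2\log_2(NK)+O(1)$ correct bits per output are enough.

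## 6 Main Results for Inexact Models

A trained network may be much less accurate than this. The next result tolerates errors in the model and does not need Assumption 5.2.

**Theorem 6.1 (Upper Bound for Inexact Models).** *Under Assumption 5.1, suppose the tester receives any $\tilde{\mathcal M}$ with $\exp(-\tau)\mathcal M\le\tilde{\mathcal M}\le\exp(\tau)\mathcal M$, where $\tau\le\epsilon/(CL)$. There is a tester with $d(\hat{\mathcal H},\mathcal H_0)\le\epsilon$ with probability at least $1-\delta$ if*

$$N\ge C\Big(\frac{m+\ell}{\epsilon^2}+m\kappa\ell\Big),\qquad c_\pi NK\ge Cm\kappa\Big(\frac{L\log(2/\delta)}{\epsilon^2}+\ell\Big).$$

Up to an absolute constant, (1) implies these conditions for all parameter values. At the sample size in (1), $K=O(L\min\{\kappa/c_\pi,\epsilon^{-2}\})$ is enough, with no dependence on $m$.

Call a tester *consistent* if it returns $w'$ whenever it is given the population conditionals $\mathcal M(e\mid y)\propto w'(e)\pi(y\mid e)$ of a positive probability vector $w'$ on $\mathcal E$. The tester of Chen et al. is consistent. So is the tester that returns the stationary law of repeated masking and prediction.

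**Proposition 6.2.** *Let $4\le L\le m/2$ and $c_\pi\le1/4$. There is an instance satisfying Assumptions 5.1 and 5.2, with $\gamma=1/2$, on which every consistent tester has risk at least*

$$c\min\Big\{1,\sqrt{\frac{m\kappa L}{c_\pi NK}}\Big\}$$

*whenever $\min\{N,c_\pi NK\}\ge Cm\kappa\log m$.*

For $K=1$ and fixed $\kappa$ and $c_\pi$, consistent testers therefore lose a factor of order $\sqrt L$ in risk against Theorem 5.4.

## 7 Conclusion and Outlook

We determined the sample complexity of hypergraph recovery from an exact MM model. Long paths cause no loss of information beyond constants, although they are costly for consistent testers. Three questions remain open: whether Theorem 5.4 holds without Assumption 5.2, what the sharp dependence on $\delta$ is, and how the optimal rate changes as the precision of the model decreases.

## References

- Cai, Y. and Shi, J. Q. An identifiability theory of masked prediction: Mode blindness and mask schedules. arXiv:2608.01383, 2026.
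- Chen, Y., Fang, C., Lin, Z., and Liu, B. Relational learning in pre-trained models: A theory from hypergraph recovery perspective. ICML, 2024. arXiv:2406.11249.
- Hendrickx, J. M., Olshevsky, A., and Saligrama, V. Graph resistance and learning from pairwise comparisons. ICML, 2019.
- Li, Y., Kirchmeyer, A., Mehta, A., Qin, Y., Dadachev, B., Papineni, K., Kumar, S., and Risteski, A. Promises and pitfalls of generative masked language modeling: Theoretical framework and practical guidelines. arXiv:2407.21046, 2024.
- Medina Moreira, J., Bardone, L., and Zdeborová, L. The hidden advantage of mask resampling: A theory of masked autoencoders. arXiv:2610.01578, 2026.
- Panconesi, A. and Srinivasan, A. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. SIAM Journal on Computing, 26(2), 1997.
- Slavković, A. B., Zhu, X., and Petrović, S. Fibers of multi-way contingency tables given conditionals: Relation to marginals, cell bounds and Markov bases. arXiv:1401.1397, 2014.
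- Weber, M. J. G. Divisibility and primality in random walks. arXiv:2310.14828, 2023.
- Wright, S. E. and Smucker, B. J. An intuitive formulation and solution of the exact cell-bounding problem for contingency tables of conditional frequencies. Journal of Privacy and Confidentiality, 5(2):133–156, 2013.

## Appendix A. Proof

### A.1 Basic Facts

Put

$$T_e=KN_e,\qquad U_{ey}=\frac{X_{ey}}{\pi(y\mid e)},\qquad\xi_{ey}=\log\frac{U_{ey}}{T_e},\qquad\mu=Nw_{\min}\ge\frac N{m\kappa},\qquad\lambda=c_\pi K\mu.$$

Given $(N_e)$, the *rows* $(X_{ey})_y$ are independent multinomial vectors with $T_e$ trials.

Call $e$ *covered* if $Nw(e)/2\le N_e\le2Nw(e)$. This fails with probability at most $2\exp(-\mu/8)$. The counts in a covered row have conditional means at least $\lambda/2$, so Chernoff's bound gives

$$P\big(|\xi_{ey}|\ge t\mid (N_f)\big)\le2\exp(-\lambda t^2/24),\qquad0\le t\le1.\tag{2}$$

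The sum $\sum_e|N_e/N-w(e)|$ has mean at most $\sqrt{m/N}$. By McDiarmid's inequality, it exceeds its mean by $\sqrt{2u/N}$ with probability at most $\exp(-u)$. Normalizing a nonnegative estimate of $w$ at most doubles its error. For the upper bounds it therefore suffices to estimate $(T_e)$ with total error $C\epsilon NK$ and then rescale $\epsilon$.

If $X_{ey},X_{fy}>0$, then

$$\frac{\mathcal M(f\mid y)\,\pi(y\mid e)}{\mathcal M(e\mid y)\,\pi(y\mid f)}=\frac{U_{fy}}{U_{ey}}=\frac{T_f}{T_e}\exp(\xi_{fy}-\xi_{ey}).\tag{3}$$

To *propagate from $e$* along a tree is to set $r(e)=1$ and multiply these ratios along paths. This gives $r(f)=(T_f/T_e)\exp(\Xi_f)$, where $\Xi_f$ is a signed sum with at most two terms $\xi$ from each row on the path.

Call a variable *regular* if it is Poisson, or binomial with success probability at most $1-\gamma$. A regular variable with mean $x\ge C$ is unimodal. By Stirling's formula, its atoms are at most $C/\sqrt x$, and those within $3\sqrt x$ of the mean are at least $c/\sqrt x$.

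We also use a standard Poisson comparison.

**Lemma A.1.** *Consider cells of a multinomial vector whose total probability is $s\le1-\gamma$. The joint mass function of their counts is at most $3\gamma^{-1/2}$ times that of independent Poisson variables with the same means.*

*Proof.* With $T\ge1$ trials, the ratio of the two mass functions at a vector with sum $n$ is

$$\frac{P(\mathrm{Poi}((1-s)T)=T-n)}{P(\mathrm{Poi}(T)=T)}.$$

The numerator is at most $(\gamma T)^{-1/2}$ and the denominator is at least $1/(3\sqrt T)$. ∎

### A.2 Proof of Theorem 5.3

**The instance.** Let $h=\lfloor m/6\rfloor\ge m/7$. Take hyperedges $a_i,b_i$ for $i\le h$, together with $m-2h$ *filler* hyperedges. The pair $a_i,b_i$ shares a context $y_i$. All the $b_i$ and all fillers share a context $y_0$. Each of these incidences has probability $c_\pi$. Every hyperedge divides its remaining probability equally between two private contexts. Then $L=4$ and $\gamma=1/2$.

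To realize this by masking, regard contexts as nodes. Let each hyperedge consist of its contexts, padded with fresh nodes to size four, and let a mask hide all nodes but one.

Let $\nu=N/m$, and draw $\nu_1,\dots,\nu_h$ independently from a prior on $[\nu,2\nu]$ chosen below. Set $w(a_i)=\nu_i/N$ and $w(b_i)=2/(m\kappa)$. These weights sum to at most $1/2$. The fillers share the rest equally, so their weights lie in $[1/(2m),3/(2m)]$. The range ratio is at most $\kappa$, and $\mu=2N/(m\kappa)$.

**Reduction to one pair.** Let $O_i$ consist of $N_{b_i}$, $X_{b_iy_0}$, $\mathcal M(\cdot\mid y_i)$, and the list of private contexts of $a_i$ and $b_i$ that occur. The model is a function of $(O_i)$ and the filler rows.

In the *Poisson experiment*, given the weights, $N_{a_i}\sim\mathrm{Poi}(\nu_i)$ and $N_{b_i}\sim\mathrm{Poi}(\mu)$ are independent. The pairs $(\nu_i,O_i)$ are then i.i.d. Call the prior *$(t,p)$-hard* if, in this experiment,

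$$P(|\psi(O_1)-\nu_1|\ge t\nu)\ge p\quad\text{for every function }\psi.$$

We claim that it suffices to find a $(t,p)$-hard prior with

$$tp\ge14\epsilon,\qquad p\ge\sqrt\epsilon.\tag{4}$$

Consider estimates $\hat\nu_i$ based on all of $(O_j)$ in the Poisson experiment, and let $V$ count the indices with $|\hat\nu_i-\nu_i|\ge t\nu$. Given $(O_j)$, these events are independent. The $i$th has probability at least $\inf_xP(|x-\nu_i|\ge t\nu\mid O_i)$, whose mean is at least $p$. Hence $\mathbb E\exp(-V)\le(1-0.63p)^h$, and

$$P(V\le ph/2)\le\exp(-ph/8).$$

When $V>ph/2$, the weights $\hat\nu_i/N$ have total error greater than $tp/14\ge\epsilon$.

In the true experiment, the filler rows can be generated from the number $R\in\{0,\dots,N\}$ of filler samples and an independent seed. Substituting a fixed value for $R$ turns the tester into a randomized function of $(O_j)$. A union bound over these values and Lemma A.1 bound the average success probability by

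$$C(N+1)\exp(-m\sqrt\epsilon/56).$$

Since $N\le N^*\le4m\kappa/(c_\pi\epsilon^2)$, the hypothesis on $m$ makes this at most $1/2$. The claim follows.

Fix a small absolute constant $\theta\le1/4$, and let $\epsilon$ be small in terms of $\theta$. Suppose $N\le\theta N^*/8$, and put $q=\min\{1,c_\pi K\}$. Considering the largest term of $N^*$ shows that

$$q\nu\le\theta/\epsilon^2,\quad\text{or}\quad\mu\le\theta\log(1/\epsilon),\quad\text{or}\quad\lambda\le\theta/\epsilon.$$

The three cases below are therefore exhaustive. We drop the index of $a,b,y$ and $O$. A sample of $a$ or $b$ receives the context $y$ at least once with probability between $q/2$ and $q$.

Two standard facts will be used. If the laws $P,Q$ of $O$ under $\nu_1=\nu$ and $\nu_1=(1+2t)\nu$ have overlap $\sum\min(P,Q)\ge\omega$, then the uniform prior on these two points is $(t,\omega/2)$-hard. Also, by the Hellinger bound, $\mathrm{Poi}(x)$ and $\mathrm{Poi}((1+2t)x)$ have overlap at least $\frac12\exp(-xt^2)$.

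**Case 1: $q\nu\le\theta/\epsilon^2$.** Use the two-point prior with $t=\epsilon/\sqrt\theta\le1/2$, so that $q\nu t^2\le1$. If $\nu t^2\le4$, the laws of $N_a$ have overlap at least $\frac12\exp(-4)$, and so do the laws of $O$.

Otherwise $q<1/4$ and $\nu>16$. Split the samples of $a$ according to whether they ever receive $y$. The two groups are independent and Poisson. The sizes of the group that receives $y$ have overlap at least $\frac12\exp(-1)$ under the two hypotheses. The other group shows both private contexts with probability at least $1/2$, and on that event it has no further effect on $O$.

In both situations $p$ is an absolute constant, and (4) holds for small $\theta$.

**Case 2: $q\nu>\theta/\epsilon^2$ and $q\mu\le\frac14\log(1/\epsilon)$.** Use the two-point prior with $t=1/2$. We have $P(X_{by}=0)\ge\exp(-q\mu)\ge\epsilon^{1/4}$. Independently, all three contexts of $a$ occur with probability at least $1-3\exp(-q\nu/2)\ge1/2$. On these two events, $O$ is determined by the row of $b$. So we may take $p=\epsilon^{1/4}/4$, and (4) holds.

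**Case 3: $q\nu>\theta/\epsilon^2$, $q\mu>\frac14\log(1/\epsilon)$ and $\lambda\le\theta/\epsilon$.** Use the uniform prior on $[\nu,2\nu]$. Put $\alpha=c_\pi K\nu$ and $\rho=2\epsilon/\sqrt\theta$. Then $\mu$ and $\lambda$ are large, and $\nu,\alpha>\theta/\epsilon^2$. Also $c_\pi K\le\lambda\le\nu$, so $c_\pi K\le\sqrt\alpha$.

For an integer $x\in[1.1\alpha,1.9\alpha]$, let $F_x$ be the event that $X_{ay}=x$, both private contexts of $a$ occur, and $|\nu_1-x/(c_\pi K)|\le\rho\nu$. We show that

$$P(F_x)\ge c/\alpha.\tag{5}$$

At least $\sqrt\alpha/(c_\pi K)$ integers $n$ satisfy $|c_\pi Kn-x|\le\sqrt\alpha$. For each of them, the lower bound on atoms gives

$$P(N_a=n,\ |\nu_1-n|\le\sqrt\nu)\ge c/\nu,\qquad P(X_{ay}=x\mid N_a=n)\ge c/\sqrt\alpha.$$

The remaining $Kn-x\ge2$ masks show both private contexts with probability at least $1/2$. On these events,

$$|\nu_1-x/(c_\pi K)|\le\nu(\nu^{-1/2}+\alpha^{-1/2})\le\rho\nu.$$

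Summing over $n$ proves (5).

Given $(N_b,X_{by_0})$, the count $X_{by}$ is binomial with success probability $c_\pi/(1-c_\pi)\le1/3$. With probability at least $1/2$, we have $N_b\in[\mu/2,2\mu]$ and $X_{by_0}\le KN_b/2$. Fix such values. The conditional mean $\beta$ of $X_{by}$ then lies in $[\lambda/4,4\lambda]$. Put $\sigma=\sqrt\beta$. For an integer $z$ with $|z-\beta|\le2\sigma$, let $F'_z$ be the event that $X_{by}=z$ and both private contexts of $b$ occur. It has conditional probability at least $c/\sigma$ and is independent of $F_x$.

Take coprime integers $u\in[1.4\alpha/\sigma,1.8\alpha/\sigma]$ and $v\in[\sigma,1.1\sigma]$, and put $g=\lfloor\beta/v\rfloor$. Then $gu$ and $(g+1)u$ lie in $[1.1\alpha,1.9\alpha]$, while $gv$ and $(g+1)v$ are within $2\sigma$ of $\beta$. Consider the two events

$$F_{gu}\cap F'_{gv}\qquad\text{and}\qquad F_{(g+1)u}\cap F'_{(g+1)v}.$$

Each has probability at least $c/(\alpha\sigma)$. They produce the same $O$, since $\mathcal M(a\mid y)=u/(u+v)$ on both. As $\rho\sigma\le4\sqrt\epsilon$, their values of $\nu_1$ are at least $\nu(1.4/\sigma-2\rho)\ge\nu/\sigma$ apart. Any estimate thus errs by at least $\nu/(2\sigma)\ge\nu/(4\sqrt\lambda)$ throughout one of the two events. Different coprime pairs give disjoint events.

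The ranges of $u$ and $v$ contain $n_1\asymp\alpha/\sigma$ and $n_2\asymp\sigma$ integers, with $n_1\ge n_2$. For large $\sigma$, the number of pairs that are not coprime is at most

$$\sum_{2\le s\le1.1\sigma}\Big(\frac{n_1}s+1\Big)\Big(\frac{n_2}s+1\Big)\le0.65\,n_1n_2+(n_1+n_2)\log(1.1\sigma)+1.1\sigma\le\tfrac34n_1n_2.$$

So there are at least $c\alpha$ coprime pairs. The prior is therefore $(t,p)$-hard with $t=1/(4\sqrt\lambda)$ and $p=c/\sqrt\lambda$, where $c$ does not depend on $\theta$. Since $\lambda\le\theta/\epsilon$, (4) holds for small $\theta$. ∎

### A.3 Proof of Theorem 5.4

We first bound the common divisor of two counts. By convention, $\gcd(A,B)=0$ if $AB=0$.

**Lemma A.2.** *Let $A,B$ be independent regular variables with means $\alpha\ge\beta\ge C$, and let $g=\gcd(A,B)$. Then*

$$P(g\ge G)\le C(G^{-1}+\alpha^{-1/4})\quad\text{for all }G>0,\qquad P(g\ne1)\le3/4.$$

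*Proof.* Assume $G\ge1$. Under a unimodal law, the masses of two residue classes differ by at most twice the largest atom. Hence $P(s\text{ divides }A)\le1/s+C/\sqrt\alpha$, and likewise for $B$. In particular $P(s\text{ divides }B)\le C/s$ for $s\le2\sqrt\beta$.

A positive integer $B$ has at most $CB^{1/4}$ divisors, so

$$P(g\ge G)\le\mathbb E\Big[\mathbf 1_{B>0}\sum_{s\mid B,\ s\ge G}\frac1s\Big]+\frac{C\beta^{1/4}}{\sqrt\alpha}.$$

The last term is at most $C\alpha^{-1/4}$. We split the expectation into three parts.

- Divisors $s\le\sqrt\beta$ contribute at most $\sum_{s\ge G}C/s^2\le C/G$.
- Suppose $s>\sqrt\beta$ and $B\in[\beta/2,2\beta]$. The cofactor $s'=B/s$ is at most $\min\{2\sqrt\beta,2\beta/G\}$, and $1/s\le2s'/\beta$. The contribution is at most $\sum_{s'\le2\beta/G}(2s'/\beta)(C/s')\le C/G$.
- The event $B\notin[\beta/2,2\beta]$ has probability at most $4/\beta$. By Cauchy–Schwarz, it contributes at most $(C/G)(\mathbb EB^{1/2})^{1/2}(4/\beta)^{1/2}\le C/G$.

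This proves the first bound. For the second,

$$P(g\ne1)\le P(AB=0)+\sum_{2\le s<G}\Big(\frac1s+\frac C{\sqrt\beta}\Big)^2+P(g\ge G).$$

Since $\sum_{s\ge2}s^{-2}<0.65$, it suffices to take $G$ large and then $\beta$ large. ∎

**Growing a tree.** Fix orders on the candidate hyperedges and on the contexts. To grow a tree from $e_0$ inside a set of hyperedges, repeat the following step. Let $e_i$ be the first unchosen hyperedge that shares a context with a chosen one, and let $y_i$ be the first such context. The parent $f_i$ of $e_i$ is the *most recently chosen* among $e_0,\dots,e_{i-1}$ with $\pi(y_i\mid f_i)>0$.

Link $i$ has counts $A_i=X_{f_iy_i}$ and $B_i=X_{e_iy_i}$, and we put $g_i=\gcd(A_i,B_i)$. By the choice of parents, links with the same parent have different contexts.

**Lemma A.3.** *Fix such a tree. Suppose its rows are independent and multinomial, with cell probabilities at most $1-\gamma$, and that all link counts have means at least $C$. Let $\alpha_i$ be the larger mean in link $i$.*

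*(a) The links split into four classes such that, for every subset $I$ of a class,*

$$P(g_i\ge G\text{ for all }i\in I)\le\prod_{i\in I}C(G^{-1}+\alpha_i^{-1/4}).$$

*(b) For every set $I$ of links, $P(g_i\ne1\text{ for all }i\in I)\le\exp(-c|I|)$.*

*(c) The event $F_j(G)=\{g_1\ge G,\text{ and }g_i\ne1\text{ for }2\le i<j\}$ has probability at most $C\exp(-cj)(G^{-1}+\alpha_1^{-1/4})$.*

*Proof.* We may assume $\gamma\le1/3$. The cells of a row then split into two groups, each of mass at most $1-\gamma$. For the first group, take one cell of mass at least $\gamma$ if there is one, and otherwise collect cells until their mass reaches $\gamma$.

Classify a link by the parity of its parent's depth and by the group of its context in the parent's row. Each class is a union of vertex-disjoint stars, which are independent. In a star, Lemma A.1 replaces the center's counts by independent Poisson variables at the cost of a factor $C$. The links then become independent, and Lemma A.2 gives (a).

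For (b), keep a class containing at least $|I|/4$ of the links. A star with $D\ge1$ links has no coprime link with probability at most $\min\{3/4,C(3/4)^D\}\le\exp(-cD)$. Multiply over the stars.

For (c), bounded $j$ is covered by Lemma A.2. Otherwise sort the links $2,\dots,j-1$ by whether the parent is $e_0$, $e_1$ or neither. One type has $D\ge(j-2)/3$ links. If it is the third, these links are independent of link 1, and (b) and Lemma A.2 apply.

If not, the $D$ links have a common parent $f\in\{e_0,e_1\}$. Discard the one with context $y_1$, if any, and keep the $\lfloor(D-1)/2\rfloor$ links with the least likely contexts. Together with $y_1$, these contexts have mass at most $(1+\pi(y_1\mid f))/2\le1-\gamma/2$. After Lemma A.1 is applied to row $f$, link 1 and the kept links are independent. Lemma A.2 finishes the proof. ∎

Let $G_0=\lceil\epsilon^{-4}\rceil$. Let $k_0=\lceil C_0\log(1/\epsilon)\rceil$, with $C_0$ chosen so that the bound in Lemma A.3(b) is at most $\epsilon$ for $k_0$ links.

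**Algorithm 1 (Weight Estimation by Reduced Fractions).** Set $\hat T_e=0$ outside $\hat{\mathcal E}$. For each $e\in\hat{\mathcal E}$, do the following.

1. Grow a tree from $e$ inside $\hat{\mathcal E}$ until it has $k_0$ links or cannot grow. Let $k$ be its number of links. If $k=0$ or a link count is zero, return $\hat T_e=0$.
2. Propagate from $e$. Let $u_i$ be the numerator of $\mathcal M(f_i\mid y_i)/\mathcal M(e_i\mid y_i)$ in lowest terms, and set $S_i=u_i/(\pi(y_i\mid f_i)\,r(f_i))$.
3. If $k=k_0$, set $S=\max_iS_i$. Otherwise set $S=NK/\sum_{i=0}^kr(e_i)$.
4. Let $\tilde T$ be the first $S_i$ with $S_i\ge3S/4$. If there is none, let $\tilde T=S$.
5. Let $\hat g$ be the integer in $[1,G_0]$ nearest to $\tilde T/S_1$. Return $\hat T_e=\hat gS_1$.

The tester outputs the normalized vector $(\hat T_e)$, or any probability vector if all entries vanish.

Suppose $N\ge C_1N^*$ with $C_1$ large, so that $\mu\ge C_1\log(1/\epsilon)$ and $\lambda\ge C_1/\epsilon$. Fix $e\in\mathcal E$. Write $T=T_e$, $\hat T=\hat T_e$ and $U=U_{ey_1}$, with $U=0$ if no link is grown. The tree depends only on $(N_f)$, so $\mathbb E[U\mid(N_f)]\le T$. Whenever Step 2 is reached, $U=g_1S_1$. Hence $0\le\hat T\le G_0U$ always.

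**Rare events.** Let $\mathcal B$ be the event that the deterministic tree grown from $e$ inside $\mathcal E$, with the stopping rule of Step 1, contains an uncovered hyperedge. Then $P(\mathcal B)\le2(k_0+1)\exp(-\mu/8)\le\epsilon^{10}$. By Cauchy–Schwarz,

$$\mathbb E\big[|\hat T-T|\mathbf 1_{\mathcal B}\big]\le(G_0+1)\,\mathbb E[T\mathbf 1_{\mathcal B}]\le C\epsilon NKw(e).\tag{6}$$

From now on, condition on $(N_f)$ outside $\mathcal B$. Since $\hat{\mathcal E}\subseteq\mathcal E$, the algorithm grows that same deterministic tree. If $k<k_0$, the tree spans $\mathcal E$, by connectivity. Put $\alpha=\mathbb EA_1\ge c_\pi T$.

Let $Z_j$ be the largest $|\xi|$ among the counts of the first $j$ links, and let $\mathcal Q=\{Z_k\le1/(100k)\}$. By (2),

$$P(\mathcal Q^c)\le4k\exp(-c\lambda/k^2)\le\epsilon^{10}.$$

As $\mathbb EU^2\le2T^2$, the event $\mathcal Q^c$ contributes at most $C\epsilon T$ to $\mathbb E|\hat T-U|$.

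On $\mathcal Q$, we have $g_iS_i=U_{f_iy_i}/r(f_i)$, so (3) gives

$$|\log(g_iS_i/T)|\le2iZ_i\le0.02.\tag{7}$$

We remove two more events from $\mathcal Q$. Each contributes at most $C\epsilon T$.

- Suppose $k=k_0$ and no link is coprime. This has probability at most $\epsilon$, and $\hat T\le\tilde T+S_1\le3T$ on it.
- Suppose $g_1>G_0$. Since $g_1\le A_1\le2\alpha$, this requires $\alpha\ge G_0/2$. By Lemma A.2 its probability is at most $C\epsilon$, and $\hat T\le U\le2T$ on it.

Let $\mathcal Q'$ be the rest of $\mathcal Q$.

**The local scale.** On $\mathcal Q'$, we have $|\log(S/T)|\le2kZ_k\le0.02$. This follows from (7) if $k=k_0$, and from $\sum_fT_f=NK$ otherwise. Therefore $S_i\ge3S/4$ holds exactly when $g_i=1$.

Let $J$ be the index of the first coprime link, or $J=k$ if there is none. Then $|\log(\tilde T/T)|\le2JZ_J$, and so

$$\Delta:=|\tilde T/U-1|\le4JZ_J.$$

The number $\tilde T/S_1$ is at distance $g_1\Delta$ from the integer $g_1\in[1,G_0]$. Step 5 thus gives

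$$|\hat T-U|\le2U\Delta\,\mathbf 1\{g_1\Delta\ge1/2\}.\tag{8}$$

**The rounding error.** The variables $g_1$, $J$ and $Z_J$ are dependent. We separate them by exponential tilting. For $1\le j\le k$ and $t\ge0$, we claim that

$$P\big(\mathcal Q\cap F_j(G)\cap\{Z_j\ge t/\sqrt\lambda\}\big)\le Cj\exp(-cj-t/3)\,(G^{-1}+\alpha^{-1/4}).\tag{9}$$

On this event, one of at most $2j$ counts $X$, with mean $x\ge\lambda/2$, satisfies $|X-x|\ge t\sqrt x/3$. Fix this count and the sign of its deviation. Let $\vartheta=\pm x^{-1/2}$ have that sign, and let $P'$ be the law with density proportional to $\exp(\vartheta X)$. Since $\mathbb E\exp(\vartheta(X-x))\le\exp(x\vartheta^2)\le3$,

$$P\big(F_j(G),\ \vartheta(X-x)\ge t/3\big)\le3\exp(-t/3)\,P'(F_j(G)).$$

Under $P'$ the rows are still independent and multinomial, and each cell probability changes by a factor of at most $\exp(x^{-1/2})$. So Lemma A.3(c) applies to $P'$ with $\gamma/2$ in place of $\gamma$. A union bound proves (9).

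If $J=j$ and $t\le\sqrt\lambda Z_j<t+1$, then $\Delta\le4j(t+1)/\sqrt\lambda$. The event in (8) then implies $F_j(G)$ with $G=\sqrt\lambda/(8j(t+1))$. Summing over integers $j\ge1$ and $t\ge0$,

$$\begin{aligned}\mathbb E\big[|\hat T-U|\mathbf 1_{\mathcal Q'}\big]&\le CT\sum_{j,t}\frac{j^2(t+1)}{\sqrt\lambda}\exp(-cj-t/3)\Big(\frac{j(t+1)}{\sqrt\lambda}+\alpha^{-1/4}\Big)\\&\le CT\big(\lambda^{-1}+\lambda^{-1/2}\alpha^{-1/4}\big)\\&\le CT\big(\lambda^{-1}+\alpha^{-1/2}\big),\end{aligned}$$

where the last step is the AM–GM inequality.

**Conclusion.** We also have $\mathbb E|U-T|\le T\alpha^{-1/2}\le\sqrt{T/c_\pi}$ and $\lambda^{-1}\le\epsilon$. Averaging over $(N_f)$, adding (6) and summing over $e$ gives

$$\frac1{NK}\sum_e\mathbb E|\hat T_e-T_e|\le C\epsilon+C\sum_e\sqrt{\frac{w(e)}{c_\pi NK}}\le C\epsilon+C\sqrt{\frac m{c_\pi NK}}\le C\epsilon.$$

By Section A.1, this proves the theorem. ∎

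### A.4 Proof of Theorem 5.5

Let $\bar\xi$ denote $\xi$ clipped to $[-1/2,1/2]$. By (2), clipping changes a given term of a covered row with probability at most $2\exp(-c\lambda)$.

**Lemma A.4.** *Condition on $(N_e)$. Let $\bar\Xi$ be a signed sum with at most two terms $\bar\xi$ from each of at most $j\le\lambda$ covered rows. Then $P(|\bar\Xi|\ge t)\le2\exp(-c\lambda t^2/j)$ for all $t\ge0$, with $c$ absolute.*

*Proof.* By (2), each $\bar\xi$ has sub-Gaussian norm at most $C/\sqrt\lambda$. The variable $\zeta=U_{ey}/T_e-1$ has mean zero and variance at most $2/\lambda$, and $|\bar\xi_{ey}-\zeta|\le C\zeta^2$. So $|\mathbb E\bar\Xi|\le Cj/\lambda\le C\sqrt{j/\lambda}$. By independence of the rows, $\bar\Xi-\mathbb E\bar\Xi$ has sub-Gaussian norm at most $C\sqrt{j/\lambda}$. ∎

All hyperedges are covered except with probability $\delta/5$. Condition on such $(N_e)$. Then $\hat{\mathcal E}=\mathcal E$, so the tester knows $m$.

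**The tester.** Grow one spanning tree, and let $k_0=\lceil C_0\ell\rceil$ with $C_0$ large. Let $i(e)$ be the link from $e$ to its parent, with $i(e)=1$ for the root. For each $e$, choose by a fixed rule a connected subtree with $\min\{k_0,m-1\}$ links that contains $i(e)$. Run Steps 2 and 3 of Algorithm 1 on it, propagating from $e$. Let $\hat T_e$ be the integer multiple of $S_{i(e)}$ nearest to $S$. If any step is undefined, the output is arbitrary.

**The error.** Write $U_e=U_{ey_{i(e)}}$. By (3), $U_e=g_{i(e)}S_{i(e)}$ when the link counts are positive. Each of the following statements fails with probability at most $\delta/5$.

- Every chosen subtree with $k_0$ links has a coprime link. This is Lemma A.3(b).
- No link count is clipped, and all of the at most $2m^2$ sums $\Xi_f$ and $\log(g_iS_i/T_e)$ are at most $C\ell/\sqrt\lambda$ in absolute value. This follows from (2) and Lemma A.4.
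- We have $\sum_e|U_e-T_e|\le\epsilon NK$. For fixed signs, $\sum_e\pm(U_e-T_e)$ is a sum of $NK$ independent centered terms whose sizes and variances are at most $1/c_\pi$. Bernstein's inequality and a union bound over the $2^m$ sign vectors give the statement.

On these events, $|S/U_e-1|\le\eta:=C\ell/\sqrt\lambda$ for every $e$. As in (8),

$$\frac1{NK}\sum_e|\hat T_e-U_e|\le C\eta W,\qquad W=\sum_ew(e)\,\mathbf 1\{g_{i(e)}\ge1/(2\eta)\}.$$

Write $W=\sum_iv_iI_i$, where $I_i$ is the indicator for link $i$ and $v_i\le2w_{\max}$. Put $p_i=C(\eta+\alpha_i^{-1/4})$. Following Panconesi and Srinivasan (1997), we expand a product and apply Lemma A.3(a) to each term. Within each of the four classes,

$$\mathbb E\exp\Big(\sum_i\frac{v_iI_i}{2w_{\max}}\Big)\le\mathbb E\prod_i\Big(1+\frac{v_iI_i}{w_{\max}}\Big)\le\exp\Big(\sum_i\frac{v_ip_i}{w_{\max}}\Big).$$

Hence $W\le2\sum_iv_ip_i+Cw_{\max}\ell$ except with probability $\delta/5$. Because $W\le1$, the last term may be replaced by $C\sqrt{w_{\max}\ell}$. Using $\alpha_{i(e)}\ge c_\pi NKw(e)/2$ and the AM–GM inequality,

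$$\eta W\le C\Big(\frac{m\kappa\ell^2}{c_\pi NK}+\sqrt{\frac m{c_\pi NK}}+\sqrt{\frac{\kappa\ell^3}{c_\pi NK}}\Big)\le C\epsilon.$$

Section A.1 completes the proof after rescaling $\epsilon$ and $\delta$. ∎

### A.5 Proof of Theorem 6.1

We sharpen the analysis of the weight estimator of Chen et al. The tester builds a breadth-first tree on $\hat{\mathcal E}$, with a fixed rule for choosing shared contexts. It propagates from the root $e_0$ using $\tilde{\mathcal M}$, and normalizes.

All hyperedges are covered except with probability $\delta/4$. Condition on such $(N_e)$. The tree is then fixed, and each path from the root has at most $L$ hyperedges. No link count is clipped, except with probability $4m\exp(-c\lambda)\le\delta/4$. In that case

$$\frac{T_{e_0}}{NK}\,r(e)=\frac{N_e}N\exp(\bar\Xi_e+\vartheta_e),\qquad|\vartheta_e|\le2L\tau\le\epsilon.\tag{10}$$

Let $p=\log(8/\delta)$, so that $pL\le\lambda\epsilon^2$. By Lemma A.4 and Cauchy–Schwarz,

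$$\|\exp(\bar\Xi_e)-1\|_{L^p}\le\|\bar\Xi_e\|_{L^{2p}}\,\|\exp|\bar\Xi_e|\|_{L^{2p}}\le C\sqrt{pL/\lambda}\le C\epsilon.$$

By Minkowski's inequality, the same bound holds for $\sum_e(N_e/N)|\exp(\bar\Xi_e)-1|$. Markov's inequality makes this sum at most $C\epsilon$, with a larger $C$, except with probability $\exp(-p)=\delta/8$.

The vector in (10) is then within $C\epsilon$ of $(N_e/N)$, and it has the same normalization as $r$. Section A.1 completes the proof. ∎

### A.6 Proof of Proposition 6.2

Let $s=L-2$. Take light hyperedges $b_1,\dots,b_s$, where $b_i$ has contexts $y_{i-1}$ and $y_i$. Split the other hyperedges as evenly as possible into a group $\mathcal E_-$ with context $y_0$ and a group $\mathcal E_+$ with context $y_s$. Give each of these $\kappa$ times the light weight. Shared contexts have probability $c_\pi$, and private contexts are added as in Section A.2. Each group has weight at least $1/6$, and $\lambda\le2c_\pi NK/(m\kappa)$.

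Let $\mathcal Q$ be the event that all hyperedges are covered and all counts are within a factor two of their conditional means. It has probability at least $0.99$. The incidence graph of hyperedges and contexts is a tree. On $\mathcal Q$, the model therefore equals the population conditionals of the vector $w'$ obtained by propagation, and a consistent tester returns $w'$. By (3),

$$\log\frac{w'(\mathcal E_+)}{w'(\mathcal E_-)}=\log\frac{\sum_{e\in\mathcal E_+}X_{ey_s}}{\sum_{e\in\mathcal E_-}X_{ey_0}}+\sum_{i=1}^sD_i,\qquad D_i=\log\frac{X_{b_iy_{i-1}}}{X_{b_iy_i}}.$$

On $\mathcal Q$, the two counts in $D_i$ lie in $[\lambda/4,4\lambda]$. Given their sum $n$, the first is $\mathrm{Bin}(n,1/2)$. The upper bound on atoms gives $P(\mathcal Q,\ |D_i|<c/\sqrt\lambda)\le0.01$ for small $c$. By Markov's inequality, with probability at least $0.9$, $\mathcal Q$ holds and at least half of the $|D_i|$ are at least $c/\sqrt\lambda$.

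Condition on all counts except for the order of the two shared counts in each light row. The signs of the nonzero $D_i$ are then independent and uniform. By the Paley–Zygmund inequality, $\sum_iD_i$ reaches $\frac12(\sum_iD_i^2)^{1/2}$ in each direction with probability at least $3/32$.

With constant probability, the displayed log-ratio thus differs from its true value by at least $c\sqrt{L/\lambda}$. Since both groups have weight at least $1/6$, this forces $d(\hat{\mathcal H},\mathcal H_0)\ge c\min\{1,\sqrt{L/\lambda}\}$. ∎
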